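# ACCUMULATING GRADIENTS WITH FEW BITS: THE POWER AND LIMITS OF IN-ORDER REPLAY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Low-precision optimizers protect their weights from underflow by summing $N$ gradients before each update. The sum is itself stored in low precision, so the problem reappears in the gradient accumulator. This paper determines how many bits the accumulator needs when each coordinate is accumulated separately and the gradients may be computed $k$ times in the same order. For $k\le 2^{\sqrt{\log N}}$, retaining half of the information in a batch of random signs takes $\Theta((\log N)/k+\log\log N)$ bits. The main step is a lower bound for arbitrary randomized, time-varying rules: $w$ states retain at most $(2^{O(w)}k\log N)^{4w}$ samples' worth of information. Hence computing a majority with constant memory takes polynomially many passes, where the previous lower bound was logarithmic. For smooth convex losses, we derive a limit on the benefit of large batches. For such losses with bounded fixed-point gradients, we also show that a doubly logarithmic number of accumulator bits and polylogarithmically many passes match the sample complexity of full-precision SGD in the noise-dominated regime.

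## 1 INTRODUCTION

Training a model takes much more memory than storing it. The LPMM framework (Anonymous, n.d.) narrows this gap by quantizing the parameters, the momentum and the gradient accumulators. It identifies underflow as the main obstacle and counters it with stochastic rounding and microbatching. Microbatching sums $N$ gradients, so that the update is large enough to move a coarse weight.

This remedy leaves two questions. First, the accumulator now has to add small numbers to a large one. LPMM notes that its error grows with $N$, but does not determine how much of that error is unavoidable. Second, training data can be read again, and so computation might substitute for precision. Barrington's theorem shows that five states can find the sign of a sum of $N$ signs if polynomially many passes are allowed. Known lower bounds leave open that $O(\log N)$ passes would do.

In this work, we answer both questions for accumulators that treat each coordinate separately and replay the batch in a fixed order. There are three regimes.

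1. **Few passes.** For $k=o(\log N/\log\log N)$, retaining half of the batch information takes $(1+o(1))(\log N)/(2k)$ bits.
2. **Many passes.** For $\log N/\log\log N\le k\le 2^{\sqrt{\log N}}$, it takes between $\frac12\log\log N-O(1)$ and $\log\log N+O(1)$ bits. Further passes in this range save at most about half of the bits.
3. **Constant precision.** With $w$ states it takes at least $N^{1/(4w)}/(2^{O(w)}\log N)$ passes.

The lower bounds cover every number format and rounding rule. They hold even when memory between passes is unlimited. To our knowledge, they give the first superlogarithmic lower bound on the number of passes needed to compute a majority with five or more states.

We then apply these results to smooth convex training. Small accumulators limit the useful batch size of any optimizer. On the other hand, with bounded fixed-point gradients, replay makes it possible to train with weights at inference precision and a very small accumulator.

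## 2 RELATED WORK

**Low-Precision Training** Stochastic rounding of weights was popularized by Gupta et al. (2015) and analyzed by Li et al. (2017). Dettmers et al. (2022) quantize optimizer states, and Nikdan et al. (2026) remove master weights. Sakr et al. (2019) estimate the precision needed for floating-point accumulation. These works study particular arithmetic. Kim (2026) proves lower bounds for compressed gradients, whereas we constrain the register that sums them.

**The Coin Problem in One Pass** Summing random signs with little memory is known as the coin problem. Brody & Verbin (2010) and Steinberger (2013) show that constant memory detects only an inverse polylogarithmic bias. Braverman et al. (2020) prove that majority needs $\Omega(\log N)$ bits. Braverman et al. (2021) show that logarithmic memory becomes necessary when the bias falls polynomially below $N^{-1/3}$.

**Multiple Passes** The closest result is the $\Omega((\log N)/k)$ bound of Braverman et al. (2024), which is trivial beyond $k=O(\log N)$. The $\Omega(N\log N)$ length bounds for bounded-width programs (Alon & Maass, 1988; Babai et al., 1990) allow arbitrary reading orders but stop at the same point. Communication arguments cannot go further. If every input position could remember one carry bit, then $O(\log N)$ passes with one-bit messages would compute the sum.

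**Tools** Our lower bound uses the decomposition of transformation semigroups by rank (Rees, 1940). Its entropy accounting is in the style of Impagliazzo et al. (2014). Our accumulator adapts the fractional Chinese remainder theorem from residue arithmetic (Vu, 1985). Sinha & Thathachar (1997) use Chinese remaindering in branching programs for threshold functions. Unbiased rounding to powers of two appears in Horváth et al. (2019).

## 3 GRADIENT ACCUMULATION WITH REPLAY

This section defines the accumulators, measures what they lose to underflow, and shows how replay reduces the loss. We write $\log$ for $\log_2$ and $[w]=\{1,\dots,w\}$. We assume $N,w\ge2$. The letters $c,C$ denote positive absolute constants.

### 3.1 Basic Accumulation Framework

Let $f(\theta)=\mathbb E_\zeta f(\theta;\zeta)$ with $\theta\in\mathbb R^d$. An optimizer step draws minibatches $\zeta_1,\dots,\zeta_N$. Fix a coordinate, and let $x_i$ be that coordinate of $\nabla f(\theta;\zeta_i)$. LPMM estimates $S=\sum_ix_i$ by repeating $g\leftarrow Q(g+x_i)$ for a quantizer $Q$.

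We allow any rule. An *accumulator* with $w$ states, or $\log w$ bits, makes $k$ passes over $x_1,\dots,x_N$. At position $i$ of pass $j$ it applies a map $[w]\to[w]$ to its state. The map may depend on $i$, $j$, $x_i$ and an unlimited random seed that is independent of the data. We distinguish two kinds.

- A **plain** accumulator carries only its state from one pass to the next. Its output $Y$ is its last state.
- An **adaptive** accumulator may choose the initial state and the maps of each pass using the final states of all earlier passes. Its output $Y$ is the list of all $k$ final states.

Our algorithms are plain. Our lower bounds hold for adaptive accumulators, and therefore for both kinds.

### 3.2 Measuring Underflow

Feed the accumulator independent uniform signs $X_1,\dots,X_N$, and let $S=\sum_i X_i$. Its *effective batch size* is the part of the variance of $S$ that its output explains:

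$$N_{\rm eff}=\mathbb E\big[\mathbb E[S\mid Y]^2\big]=N-\min_{\hat S}\mathbb E\big[(S-\hat S(Y))^2\big]. \tag{1}$$

Exact summation has $N_{\rm eff}=N$. If the signs have mean $\mu$, then $\frac{d}{d\mu}\Pr_\mu(Y=y)$ equals $\mathbb E[S\,1_{Y=y}]$ at $\mu=0$. So $N_{\rm eff}$ is also the Fisher information that the output carries about a small mean gradient.

Let $b^*(N,k)$ be the least number of bits with which a plain $k$-pass accumulator achieves $N_{\rm eff}\ge N/2$.

### 3.3 A Solution by Replay

Consider the identity $\frac1{255}-\frac1{256}=\frac1{65280}$, and keep a number $\varphi$ modulo 1 in an 8-bit register. In the first pass, add $x_i/255$ for each integer input. Round once to a multiple of $1/256$. In the second pass, subtract $x_i/256$. Every addition is exact, and the result is $S/65280$ modulo 1, up to a single rounding error. Algorithm 1 applies this vernier principle with more moduli.

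**Algorithm 1** Vernier accumulation

```
Require: integers x_1..x_N, coprime moduli p_1..p_s with product M, integer a
1: choose integers c_j with c_1/p_1 + ... + c_s/p_s ≡ a/M (mod 1)
2: φ ← 0
3: for j = 1, ..., s do
4:     round φ stochastically, without bias, to an adjacent multiple of 1/p_j
5:     for i = 1, ..., N do
6:         φ ← φ + c_j x_i / p_j (mod 1)
7:     end for
8: end for
9: return φ
```

## 4 THEORY

We first bound the effective batch size. We then determine $b^*(N,k)$ and give the consequences for training. All proofs are in Appendix A.

### 4.1 Assumptions

Sections 4.2 and 4.3 use only the model of Section 3. Section 4.4 also uses the following assumptions.

1. *(Convexity and smoothness)* The loss $f$ is convex and $L$-smooth on $\mathbb R^d$. It attains its minimum $f_*$ at some $\theta_*\in[-D,D]^d$.
2. *(Replayable gradients)* Minibatches are i.i.d. The stochastic gradient is a fixed function of $(\theta,\zeta)$, is unbiased, and satisfies $\mathbb E\|\nabla f(\theta;\zeta)-\nabla f(\theta)\|^2\le d\sigma^2$.
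3. *(Fixed-point gradients)* For $\theta\in[-D,D]^d$, each entry of $\nabla f(\theta;\zeta)$ is a known unit $\gamma$ times an integer of magnitude at most $G$, where $G\ge 1$.

Assumption 3 is used only in Theorem 4. Bounded real gradients satisfy it after stochastic rounding with a seed attached to $\zeta$. This adds at most $\gamma^2/4$ to $\sigma^2$.

### 4.2 Limits of Replay

Let $\eta(p)=p\ln(1/p)$, with $\eta(0)=0$. All random variables in Lemmas 1–4 take finitely many values.

We begin with passes that only permute their states. The following bound depends on the orders of the group elements and not on the size of the group. This is what allows many passes to be handled together.

**Lemma 1.** *Let $\Gamma$ be a finite group whose elements have order at most $q$. Let $(\omega_i,\xi_i)$, $i\le n$, be independent pairs with $\mathbb E\xi_i=0$ and $|\xi_i|\le1$. For sets $F_i$, functions $g_i$ with values in $\Gamma$, and $g_*\in\Gamma$, let*

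$$E=\{\omega_i\in F_i\text{ for all }i\}\cap\{g_1(\omega_1)\cdots g_n(\omega_n)=g_*\}.$$

*Then $\big|\mathbb E[1_E\sum_i\xi_i]\big|\le36q^2\,\eta(\Pr E)$.*

General maps also merge states. We compose maps from left to right, and call the size of the image of a map its *rank*. Let $\langle t\rangle_r=t$ if $t$ has rank at least $r$, and $\langle t\rangle_r=\bot$ otherwise. Composition cannot increase rank, so $\langle t\rangle_r$ and $\langle t'\rangle_r$ determine $\langle tt'\rangle_r$.

**Lemma 2.** *Let $r\in[w]$. Let $(t_i,\xi_i)$, $i\le n$, be independent pairs, where $t_i=(t_{i,1},\dots,t_{i,k})$ is a tuple of maps $[w]\to[w]$, $\mathbb E\xi_i=0$ and $|\xi_i|\le1$. Suppose that each $t_{i,j}$ is either nonrandom or almost surely of rank at most $r$. Let $E$ be the event that $(\langle t_{1,j}\cdots t_{n,j}\rangle_r)_{j\le k}$ takes a prescribed value. Then*

$$\Big|\mathbb E\Big[1_E\sum_i\xi_i\Big]\Big|\le108\cdot9^wk\,\big(\eta(\Pr E)+k\ln(2n)\Pr E\big). \tag{2}$$

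Next, take $k$ fixed deterministic passes over uniform signs, with $N$ a power of two. For a dyadic interval $I\subseteq[N]$, let $t_{I,j}$ be the composed map of pass $j$ over $I$. Define

$$S_I=\sum_{i\in I}X_i,\qquad Z_I^r=(\langle t_{I,j}\rangle_r)_{j\le k},\qquad m_I^r=\mathbb E[S_I\mid Z_I^r].$$

We lower the rank threshold in all passes at once. The induction therefore has only $w$ steps, however large $k$ is.

**Lemma 3.** *Let $H=N^2(w^w+1)^k$ and $F=(C^wk\log N)^2$. For every $r\in[w+1]$ and every dyadic $I$,*

$$\Pr\big(|m_I^r|>F^{\,w+1-r}\big)\le H^{-r}. \tag{3}$$

A separate estimate handles small $k$. Its exponent $1/3$ is the one found for a single pass by Braverman et al. (2021). We need a form that remains useful for unlikely events.

**Lemma 4.** *Let $E$ be a nonempty event determined by the last state of a deterministic one-pass accumulator with $W$ states, run on uniform signs. With $u=\ln(1/\Pr E)$, we have $|\mathbb E[S\mid E]|\le2(WNu^2)^{1/3}$.*

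These lemmas give the main lower bound.

**Theorem 1.** *Every adaptive accumulator with $w$ states and $k$ passes satisfies*

$$N_{\rm eff}\le N_{\max}:=\min\Big\{N,\ \ (C^wk\log N)^{4w},\ \ C\big(w^kNk^2\log^2w\big)^{2/3}\Big\}. \tag{4}$$

*If the inputs are i.i.d. signs with mean $\mu\in[-\frac12,\frac12]$, the Fisher information of the output about $\mu$ is at most $4N_{\max}$.*

The middle term is polynomial in $k$, although the passes have $w^k$ joint states.

### 4.3 The Number of Accumulator Bits

**Lemma 5.** *Let $M_0\ge2$ and $w\ge C\log M_0$. There are $s\le\lceil\log M_0/\log(w/2)\rceil$ distinct primes in $(w/2,w]$ whose product $M$ is at least $M_0$. With these moduli, Algorithm 1 uses $w$ states and $s$ passes. On every integer input $x$ it returns*

$$\varphi\equiv aS/M+e\pmod 1,\qquad\mathbb E[e\mid x]=0,\qquad|e|\le10^{-3}.$$

**Theorem 2.** *If $w\ge C(N^{1/(2k)}+\log N)$, some plain $k$-pass accumulator has $N_{\rm eff}\ge0.99N$. For all sufficiently large $N$ and $1\le k\le2^{\sqrt{\log N}}$,*

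$$\max\Big\{\frac{\log N-4\log\log N}{2k},\ \frac{\log\log N}2\Big\}-C\ \le\ b^*(N,k)\ \le\ \max\Big\{\frac{\log N}{2k},\ \log\log N\Big\}+C. \tag{5}$$

*In particular, $b^*(N,k)=\Theta((\log N)/k+\log\log N)$ in this range.*

**Corollary 1.** *Consider a randomized $k$-pass streaming algorithm with $w$ states.*

*(a) If it outputs the majority of $N$ uniform signs with probability at least $0.95$, then $k\ge N^{1/(4w)}/(C^w\log N)$.*

*(b) Fix $\kappa>0$. If it distinguishes the means $\pm N^{-1/3-\kappa}$ with probability at least $2/3$, then $k\log w\ge(3\kappa-o(1))\log N$.*

Majority has width-5 branching programs of polynomial length (Barrington, 1989), and one pass can execute one instruction of such a program. So for every fixed $w\ge5$, the number of passes needed for majority is $N^{\Theta(1)}$.

Part (b) extends the lower bound of Braverman et al. (2021) to multiple passes. Braverman et al. (2024, footnote 9) note that their method does not reach this case.

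### 4.4 Convergence of Training

**Theorem 3.** *Consider an optimizer that takes $T$ steps, each making $k$ passes over $N$ fresh minibatches. Suppose that it observes each gradient coordinate only through the final states of that coordinate's $w$-state accumulator. Between passes it may use unlimited memory, and may change the parameters and all accumulator rules arbitrarily. For every $d$, there is a problem satisfying Assumptions 1–2 on which its output $\hat\theta$ obeys*

$$\frac{\mathbb Ef(\hat\theta)-f_*}d\ge\min\Big\{\frac{LD^2}8,\ \frac{\sigma D}{32\sqrt{TN_{\max}}}\Big\}. \tag{6}$$

The usual statistical term is $\sigma D/\sqrt{TN}$. For constant $w$ and polylogarithmic $k$, Theorem 3 replaces $N$ by a power of $\log N$. Neither momentum nor full-precision master weights can recover the difference.

For the upper bound, we add a search over scales to Algorithm 1.

**Lemma 6.** *Let $R_0\ge2$ be a power of two. There is a plain accumulator with $O(\log R_0)$ states and $O(\log^2R_0)$ passes with the following property. For every integer input $x$ with $|S|\le R_0$, its output encodes a number $\hat S$ with $\mathbb E[\hat S\mid x]=S$ and $|\hat S|\le8|S|$.*

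Store each weight on the grid $\delta\mathbb Z\cap[-D,D]$, where $D/\delta$ is an integer. The grid has $K=2D/\delta+1$ points. Starting from $\theta_0=0$, apply Lemma 6 in each coordinate to the gradients in units of $\gamma$, and update

$$\theta_{t+1}=\mathrm{SR}_\delta\big(\mathrm{clip}(\theta_t-\alpha\gamma\hat S_t/N,\,-D,\,D)\big),\qquad\alpha=\frac1{128L}. \tag{7}$$

Here $\mathrm{SR}_\delta$ is stochastic rounding to the grid. The run stops at a uniformly random $\tau\in\{0,\dots,T-1\}$, so no average has to be stored.

**Theorem 4.** *Under Assumptions 1–3, method (7) uses $w=O(\log(NG))$ accumulator states and $O(\log^2(NG))$ passes per batch, and*

$$\frac{\mathbb Ef(\theta_\tau)-f_*}d\le\frac{128LD^2}T+\frac{\sigma^2}{2LN}+32L\delta^2. \tag{8}$$

*A variant keeps each weight and its accumulator jointly in at most $2K+w$ states. It satisfies (8) with $T$ replaced by $T/w$.*

Consider the noise-dominated regime $\epsilon\le\min\{LD^2,\sigma^2/L\}$. Choose $T\asymp LD^2/\epsilon$, $N\asymp\sigma^2/(L\epsilon)$ and $\delta\asymp\sqrt{\epsilon/L}$. Then (7) reaches error $\epsilon$ with $O(\sigma^2D^2/\epsilon^2)$ minibatches, as full-precision SGD does. Its model memory per parameter is

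$$\tfrac12\log(LD^2/\epsilon)+\log\log(NG)+O(1)\ \text{ bits}.$$

Up to $O(1)$, the first term is needed just to store the answer on a fixed grid. Indeed, take $f=\frac L2\|\theta-\theta_*\|^2$ with $\theta_*$ uniform in the box. Any $K$ levels leave expected error at least $LD^2/(6K^2)$ per parameter.

When $w\le K$, the variant also removes the second term, at the price of $w$ times more minibatches. It lends states to a few weight values at a time. Each active accumulator still has $w$ states, so this is consistent with Theorem 1.

## 5 CONCLUSIONS

For coordinatewise accumulation in a fixed order, $k$ passes divide the required number of bits by $k$ until it reaches order $\log\log N$. Constant precision requires polynomially many passes.

The bounds on the $\log\log N$ term differ by a factor of two. The lower bounds do not cover reshuffling between passes or pooling accumulator memory across coordinates. The results are also asymptotic: the middle term of (4) does not constrain an 8-bit accumulator at practical batch sizes.

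## REFERENCES

N. Alon and W. Maass. Meanders and their applications in lower bounds arguments. *JCSS*, 1988.

Anonymous. Training neural networks with low-precision model memory. Manuscript under double-blind review, n.d.

L. Babai, P. Pudlák, V. Rödl, and E. Szemerédi. Lower bounds to the complexity of symmetric Boolean functions. *Theoretical Computer Science*, 1990.

D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS*, 1989.

M. Braverman, S. Garg, and D. Woodruff. The coin problem with applications to data streams. In *FOCS*, 2020.

M. Braverman, S. Garg, and O. Zamir. Tight space complexity of the coin problem. In *FOCS*, 2021.

M. Braverman, S. Garg, Q. Li, S. Wang, D. Woodruff, and J. Zhang. A new information complexity measure for multi-pass streaming with applications. In *STOC*, 2024. arXiv:2403.20283.

J. Brody and E. Verbin. The coin problem and pseudorandomness for branching programs. In *FOCS*, 2010.

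T. Dettmers, M. Lewis, S. Shleifer, and L. Zettlemoyer. 8-bit optimizers via block-wise quantization. In *ICLR*, 2022.

S. Gupta, A. Agrawal, K. Gopalakrishnan, and P. Narayanan. Deep learning with limited numerical precision. In *ICML*, 2015.

D. Hanson. On the product of the primes. *Canadian Mathematical Bulletin*, 1972.

S. Horváth et al. Natural compression for distributed deep learning. arXiv:1905.10988, 2019.

R. Impagliazzo, C. Moore, and A. Russell. An entropic proof of Chang's inequality. *SIAM Journal on Discrete Mathematics*, 2014.

M. Kim. Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation. arXiv:2606.00703, 2026.

H. Li et al. Training quantized nets: A deeper understanding. In *NeurIPS*, 2017.

M. Nikdan, A. Zandieh, D. Alistarh, and V. Mirrokni. ECO: Quantized training without full-precision master weights. arXiv:2601.22101, 2026.

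D. Rees. On semi-groups. *Proceedings of the Cambridge Philosophical Society*, 1940.

C. Sakr et al. Accumulation bit-width scaling for ultra-low precision training of deep networks. In *ICLR*, 2019.

R. Sinha and J. Thathachar. Efficient oblivious branching programs for threshold and mod functions. *JCSS*, 1997.

J. Steinberger. The distinguishability of product distributions by read-once branching programs. In *CCC*, 2013.

T. V. Vu. Efficient implementations of the Chinese remainder theorem for sign detection and residue decoding. *IEEE Transactions on Computers*, 1985.

## A PROOFS OF LEMMAS AND THEOREMS

We use two properties of $\eta$. First, it is concave. A bound of the form $A\eta(\Pr E)+B\Pr E$, with $A\ge0$, therefore holds unconditionally whenever it holds conditionally on some variable. Second, if $p_1+\dots+p_m=p$, then

$$\sum_l\eta(p_l)\le\eta(p)+p\ln m. \tag{9}$$

### A.1 Proof of Lemma 1

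*Proof.* **Step 1: an inequality on cycles.** Give the edges of a cycle of length $2\ell$ nonnegative numbers $a_e$, and label them alternately $+$ and $-$. Suppose that $\prod_+a_e=\prod_-a_e$. Let $h$ be the sum, over the vertices, of the squared difference between the two incident numbers. We claim that

$$\Big|\sum_+a_e^2-\sum_-a_e^2\Big|\le9\ell^2h. \tag{10}$$

Let $\Delta=\max a_e-\min a_e$. Any two edges are at most $\ell$ steps apart, so $\Delta^2\le\ell h$ by Cauchy–Schwarz.

If $\min a_e\le\frac12\max a_e$, both sums lie in $[0,4\ell\Delta^2]$, and (10) follows.

Otherwise let $\bar a$ be the common geometric mean of the two classes. Then $|a_e-\bar a|\le\Delta$ and $\bar a\le2a_e$. The inequality $0\le z-1-\ln z\le(z-1)^2/z$ gives

$$0\le a_e^2-\bar a^2-\bar a^2\ln\frac{a_e^2}{\bar a^2}\le\frac{(a_e^2-\bar a^2)^2}{a_e^2}\le9\Delta^2.$$

The logarithms sum to zero over each class. Both sums in (10) therefore lie in $[\ell\bar a^2,\ \ell\bar a^2+9\ell\Delta^2]$, which proves the claim.

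**Step 2: uniform signs.** Suppose that $\omega_i=\xi_i=\varepsilon_i$ are uniform signs, that there are no constraints $F_i$, and that $p=\Pr E>0$. Let $\mathbb Q=\Pr(\cdot\mid E)$. Fix $i$ and put

$$U=g_1(\varepsilon_1)\cdots g_{i-1}(\varepsilon_{i-1}),\qquad V=g_*\big(g_{i+1}(\varepsilon_{i+1})\cdots g_n(\varepsilon_n)\big)^{-1}.$$

Before conditioning, $U$, $\varepsilon_i$ and $V$ are independent, and $E=\{Ug_i(\varepsilon_i)=V\}$.

Form a bipartite multigraph on two copies of $\Gamma$. For each $u\in\Gamma$ and $x=\pm1$, join $u$ to $v=ug_i(x)$ by an edge with label $x$ and weight

$$a_e^2=\mathbb Q(U=u,\ \varepsilon_i=x)=\frac{\Pr(U=u)\Pr(V=v)}{2p}.$$

Every vertex has one edge of each label. The components are cycles of length $2\ell$, where $\ell\le q$ is the order of $g_i(1)g_i(-1)^{-1}$. On a cycle, each label class covers every vertex once, so the two products of weights agree. Summing (10) over the cycles gives

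$$|\mathbb E_{\mathbb Q}\varepsilon_i|\le9q^2\sum_{\text{vertices}}(a_+-a_-)^2,$$

where $a_\pm$ are the numbers on the two edges at the vertex.

Suppose that the weights at a vertex are $\nu\pi$ and $\nu(1-\pi)$. Let $\mathrm{Ent}$ denote Shannon entropy in nats. By Pinsker's inequality,

$$\nu\big(\sqrt\pi-\sqrt{1-\pi}\big)^2\le\nu(2\pi-1)^2\le2\nu\big(\ln2-\mathrm{Ent}(\pi,1-\pi)\big).$$

Summing over both sides of the graph yields

$$|\mathbb E_{\mathbb Q}\varepsilon_i|\le18q^2\big(2\ln2-\mathrm{Ent}_{\mathbb Q}(\varepsilon_i\mid U)-\mathrm{Ent}_{\mathbb Q}(\varepsilon_i\mid V)\big).$$

Replacing $U$ by $\varepsilon_{<i}$ and $V$ by $\varepsilon_{>i}$ can only increase the right side. Sum over $i$ and apply the chain rule in both directions. Since $\mathrm{Ent}_{\mathbb Q}(\varepsilon)=n\ln2-\ln(1/p)$, we obtain

$$\sum_i|\mathbb E_{\mathbb Q}\varepsilon_i|\le36q^2\ln(1/p). \tag{11}$$

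**Step 3: general variables.** Draw uniform signs $\varepsilon_i$ and variables $\omega_i^\pm$, all independent, with

$$\Pr(\omega_i^\pm\in A)=\mathbb E[(1\pm\xi_i)1_{\omega_i\in A}].$$

Then $\omega_i^{\varepsilon_i}$ has the law of $\omega_i$, and $\mathbb E[\varepsilon_i\phi(\omega_i^{\varepsilon_i})]=\mathbb E[\xi_i\phi(\omega_i)]$ for every function $\phi$. By independence, replacing each $(\omega_i,\xi_i)$ by $(\omega_i^{\varepsilon_i},\varepsilon_i)$ changes neither side of the lemma.

Condition on all the $\omega_i^\pm$. If $E$ is still possible, the constraints $F_i$ fix some number $n_0$ of the signs. The remaining signs must satisfy a product equation, which has some probability $p'$. By (11), the conditional mean of $\sum_i\varepsilon_i$ given $E$ has magnitude at most

$$n_0+36q^2\ln(1/p')\le36q^2\ln(2^{n_0}/p').$$

The conditional probability of $E$ is $2^{-n_0}p'$. Multiply by this probability and use the concavity of $\eta$. □

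### A.2 Proof of Lemma 2

*Proof.* Let $B_j$ be the set of indices $i$ for which $t_{i,j}$ almost surely has rank at most $r$. For $i\notin B_j$, the map $t_{i,j}$ is nonrandom.

Set aside the first and last element of every nonempty $B_j$. These at most $2k$ indices contribute at most $2k\Pr E$ to the left side of (2).

Join two indices if they are consecutive elements of some $B_j$. This graph has degree at most $2k$, so the remaining indices split into at most $2k+1$ independent sets. Fix one such set $\mathcal C$, and condition on all pairs with index outside $\mathcal C$.

Consider a pass $j$. If $B_j\cap\mathcal C$ is empty, its product is now nonrandom. Otherwise write $B_j\cap\mathcal C=\{i_1<\dots<i_s\}$. The product has the form

$$A_0\,t_{i_1,j}\,A_1\cdots t_{i_s,j}\,A_s$$

with nonrandom maps $A_l$. Every $A_l$ contains a factor with index in $B_j\setminus\mathcal C$. For $A_0$ and $A_s$ this holds because the ends of $B_j$ were set aside. For the others it holds because $\mathcal C$ is an independent set. Hence every $A_l$ has rank at most $r$.

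If some $A_l$ has rank below $r$, the truncated product is always $\bot$. Otherwise call pass $j$ *live*. Factor $A_l=\rho_l\iota_l$ into a surjection $\rho_l:[w]\to[r]$ followed by an injection $\iota_l:[r]\to[w]$. Define maps $[r]\to[r]$ by

$$h_{i_l,j}=\iota_{l-1}\,t_{i_l,j}\,\rho_l,\qquad h_{i,j}=\mathrm{id}\quad\text{for }i\in\mathcal C\setminus B_j.$$

The product of pass $j$ is $\rho_0\big(\prod_{i\in\mathcal C}h_{i,j}\big)\iota_s$. It determines the middle product and has the same rank. That rank is $r$ exactly when every $h_{i,j}$ is a permutation.

Thus, unless $E$ is conditionally empty, it makes one of two demands on each live pass:

- all the $h_{i,j}$ are permutations, with a prescribed product; or
- some $h_{i,j}$ is not a permutation.

For every demand of the second kind, split according to the first such $i$. This partitions $E$ into at most $n^k$ events.

Each of these events has the form required by Lemma 1, with $\omega_i=t_i$ and with $\Gamma$ a direct power of the symmetric group on $[r]$. The functions $g_i$ may be defined arbitrarily outside $F_i$. Every element of $\Gamma$ has order dividing $\mathrm{lcm}(1,\dots,r)$, and this number is at most $3^r$ (Hanson, 1972).

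Lemma 1, inequality (9) and concavity now give, unconditionally,

$$\Big|\mathbb E\Big[1_E\sum_{i\in\mathcal C}\xi_i\Big]\Big|\le36\cdot9^w\big(\eta(\Pr E)+k\ln n\,\Pr E\big).$$

Sum over the at most $3k$ sets $\mathcal C$. The term $2k\Pr E$ is absorbed by replacing $\ln n$ with $\ln(2n)$. □

### A.3 Proof of Lemma 3

*Proof.* We use downward induction on $r$. For $r=w+1$, the statistic $Z_I^r$ is constant, so $m_I^r=0$.

Assume (3) for $r+1$. Write $Z_J=Z_J^{r+1}$, $m_J=m_J^{r+1}$, $\lambda=F^{w-r}\ge1$ and $\vartheta=H^{-r-1}$. Then $\Pr(|m_J|>\lambda)\le\vartheta$ for every dyadic $J$.

**Decomposition.** If a dyadic interval $J$ has halves $J_0,J_1$, put $\xi_J=m_{J_0}+m_{J_1}-m_J$. If $J=\{i\}$, put $\xi_J=X_i-m_J$. Telescoping gives

$$S_I=m_I+\sum_{J\subseteq I\text{ dyadic}}\xi_J. \tag{12}$$

By independence, $m_{J_0}+m_{J_1}=\mathbb E[S_J\mid Z_{J_0},Z_{J_1}]$. Since $Z_J$ is a function of $(Z_{J_0},Z_{J_1})$, it follows that $\mathbb E[\xi_J\mid Z_J]=0$. This also holds for singletons.

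**Truncation.** We have $|\xi_J|\le2N$ and $\Pr(|\xi_J|>3\lambda)\le3\vartheta$. Define

$$\bar\xi_J=\xi_J1_{|\xi_J|\le3\lambda}-\mathbb E\big[\xi_J1_{|\xi_J|\le3\lambda}\mid Z_J\big].$$

Then $|\bar\xi_J|\le6\lambda$ and $\mathbb E[\bar\xi_J\mid Z_J]=0$. Moreover,

$$\mathbb E|\xi_J-\bar\xi_J|\le2\,\mathbb E\big[|\xi_J|1_{|\xi_J|>3\lambda}\big]\le12N\vartheta. \tag{13}$$

**One depth.** Fix an event $E=\{Z_I^r=z\}$ of probability $p$. Let $J_1,\dots,J_n$ be the dyadic subintervals of $I$ of one fixed length, in order. Condition on $Z_{J_1},\dots,Z_{J_n}$.

The intervals are disjoint and each condition involves only one of them. The pairs $\big((t_{J_i,j})_{j\le k},\ \bar\xi_{J_i}\big)$ therefore remain independent, and each $\bar\xi_{J_i}$ has mean zero. Each map $t_{J_i,j}$ has either been revealed or is known to have rank at most $r$. So Lemma 2 applies to the variables $\bar\xi_{J_i}/(6\lambda)$. Averaging over the conditioning gives

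$$\Big|\mathbb E\Big[1_E\sum_i\bar\xi_{J_i}\Big]\Big|\le648\,\lambda\,9^wk\,p\,\big(\ln(1/p)+k\ln(2N)\big). \tag{14}$$

**All depths.** The sum in (12) has at most $1+\log N$ depths and fewer than $2N$ terms. Also $|\mathbb E[1_Em_I]|\le\lambda p+N\vartheta$. Combining (12)–(14),

$$|\mathbb E[1_ES_I]|\le\lambda p+25N^2\vartheta+648(1+\log N)\,\lambda\,9^wk\,p\,\big(\ln(1/p)+k\ln(2N)\big).$$

Suppose that $p\ge N^2\vartheta$. Then $\ln(1/p)\le(w+1)\ln H=O(kw^3\log N)$. Dividing by $p$ gives

$$|\mathbb E[S_I\mid E]|\le\lambda\cdot O(9^ww^3k^2\log^2N)\le\lambda F,$$

provided that the constant in $F$ is large enough. The implied constants do not depend on $F$.

Finally, $Z_I^r$ takes at most $(w^w+1)^k$ values. Those of probability below $N^2\vartheta$ have total probability at most $H\vartheta=H^{-r}$. This proves (3) for $r$. □

### A.4 Proof of Lemma 4

*Proof.* Let $V_i$ be the state after $i$ inputs, and let $h_i(v)=\Pr(E\mid V_i=v)$. Under $\mathbb Q=\Pr(\cdot\mid E)$, the states form a Markov chain.

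For a node $(i,v)$ with $i<N$, let $\nu=\mathbb Q(V_i=v)$. When $\nu>0$, let $\beta=\mathbb E_{\mathbb Q}[X_{i+1}\mid V_i=v]$. All sums below run over these at most $WN$ nodes. In particular, $\mathbb E_{\mathbb Q}S=\sum\nu\beta$.

By Bayes' rule, $h_{i+1}(V_{i+1})=h_i(V_i)(1+\beta X_{i+1})$. The process $\Lambda_i=\ln h_i(V_i)$ starts at $-u$ and, under $\mathbb Q$, ends at $0$. Its drift at a node is

$$\psi(\beta)=\tfrac{1+\beta}2\ln(1+\beta)+\tfrac{1-\beta}2\ln(1-\beta)\ge\beta^2/2.$$

Therefore

$$\sum\nu\psi(\beta)=u,\qquad\sum\nu\beta^2\le2u. \tag{15}$$

Take two independent copies $\Lambda,\Lambda'$ under $\mathbb Q$, and condition on their states at time $i$.

- If the states differ, Jensen's inequality shows that the expected increment of $|\Lambda-\Lambda'|$ is at least $-\psi(\beta)-\psi(\beta')$.
- If the states agree, the expected increment is $\frac{1-\beta^2}2\big|\ln\frac{1+\beta}{1-\beta}\big|\ge(1-\beta^2)|\beta|$. Both sides are read as zero when $|\beta|=1$.

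The process $|\Lambda-\Lambda'|$ starts and ends at zero. Summing the expected increments gives $\sum\nu^2(1-\beta^2)|\beta|\le2u$. By (15), $\sum\nu^2|\beta|^3\le2u$ as well, so $\sum\nu^2|\beta|\le4u$. Hölder's inequality yields

$$\sum\nu|\beta|\le(WN)^{1/3}\Big(\sum\nu^2|\beta|\Big)^{1/3}\Big(\sum\nu\beta^2\Big)^{1/3}\le2(WNu^2)^{1/3}.\qquad\square$$

### A.5 Proof of Theorem 1

*Proof.* Revealing the seed can only increase (1), so we may fix it. The bound $N_{\rm eff}\le N$ follows from (1).

A possible output $y\in[w]^k$ fixes the initial states and maps of all $k$ passes. The event $E_y=\{Y=y\}$ says that, for every $j$, the $j$th of these fixed passes ends in state $y_j$.

**Second term.** Pad $N$ to a power of two with ignored inputs. This leaves $N_{\rm eff}$ unchanged. Apply Lemma 3 with $r=1$ to the passes fixed by $y$. The statistic $Z_{[N]}^1$ lists their full maps, so it determines $E_y$. By Jensen's inequality,

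$$\Pr(E_y)\,\mathbb E[S\mid E_y]^2\le\mathbb E\big[1_{E_y}(m_{[N]}^1)^2\big]\le F^{2w}\Pr(E_y)+N^2/H.$$

Summing over the at most $w^k$ outputs gives $N_{\rm eff}\le F^{2w}+1$. Enlarging $C$ absorbs the padding and the added 1.

**Third term.** Running the $k$ fixed passes side by side decides $E_y$ in one pass with $w^k$ states. Let $u(y)=\ln(1/\Pr E_y)$. Lemma 4 gives

$$N_{\rm eff}\le4(w^kN)^{2/3}\,\mathbb E\big[u(Y)^{4/3}\big].$$

A union bound over outputs gives $\Pr(u(Y)>k\ln w+x)\le e^{-x}$. The last expectation is therefore $O((k\log w)^{4/3})$.

**Nonzero mean.** Use the seed to replace each input by $\mathrm{sign}(\mu)$ with probability $|\mu|$, independently across inputs and consistently across passes. Inputs of mean $z$ become inputs of mean $\mu+(1-|\mu|)z$. The modified procedure is again an adaptive accumulator, so its Fisher information at $z=0$ is at most $N_{\max}$. The original information at $\mu$ is thus at most $N_{\max}/(1-|\mu|)^2\le4N_{\max}$. □

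### A.6 Proof of Lemma 5

*Proof.* By Chebyshev's estimates, the product of the primes in $(w/2,w]$ is at least $2^{cw}$, which is at least $M_0$. Select such primes until their product reaches $M_0$. Each exceeds $w/2$, which gives the bound on $s$.

Choose $c_j$ with $c_jM/p_j\equiv a\pmod{p_j}$. Then $\sum_jc_jM/p_j\equiv a\pmod M$, as line 1 requires.

During pass $j$, the register takes $p_j\le w$ values and gains exactly $c_jS/p_j$ modulo 1. The only errors come from line 4. Each has conditional mean zero and magnitude at most $2/w$. Their sum has magnitude at most $2s/w\le10^{-3}$ when $C$ is large. □

### A.7 Proof of Theorem 2

*Proof.* Apply Lemma 5 with $M_0=63\sqrt N$. The assumption on $w$ gives $w\ge2M_0^{1/k}$, so $s\le k$. Any remaining passes leave the state unchanged.

Since $2\pi/M\le0.1/\sqrt N$, we can choose $a$ so that $\omega=2\pi a/M$ lies in $[0.1/\sqrt N,\ 0.2/\sqrt N]$. Put $\hat S=\sin(2\pi\varphi)/\omega$. Then

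$$|\hat S-S|\le\omega^2|S|^3/6+2\pi\cdot10^{-3}/\omega.$$

Using $\mathbb ES^6\le15N^3$, we obtain $(\mathbb E|\hat S-S|^2)^{1/2}\le(0.026+0.063)\sqrt N<0.1\sqrt N$. By (1), $N_{\rm eff}\ge0.99N$. This also proves the upper bound in (5).

Conversely, suppose that $N_{\rm eff}\ge N/2$ with $w=2^b$. The third term of (4) gives $2^{kb}(kb)^2\ge c\sqrt N$, and hence

$$kb\ge\tfrac12\log N-2\log\log N-C.$$

For $k\le2^{\sqrt{\log N}}$, the second term gives

$$\log N-1\le4w\big(Cw+\sqrt{\log N}+\log\log N\big).$$

This forces $w\ge c\sqrt{\log N}$, that is, $b\ge\frac12\log\log N-C$. □

### A.8 Proof of Corollary 1

*Proof.* (a) The second and fourth moments of $S$ give $\mathbb E|S|\ge\sqrt{N/3}$. If $A\in\{\pm1\}$ is the answer, Cauchy–Schwarz gives

$$\mathbb E[AS]\ge\sqrt{N/3}-2\sqrt{0.05N}\ge0.1\sqrt N.$$

Hence $N_{\rm eff}\ge N/100$. Apply the second term of (4).

(b) Suppose that a family of laws $P_\mu$ has Fisher information at most $\mathcal I$ on $[-\beta,\beta]$. Cauchy–Schwarz gives

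$$\mathrm{TV}(P_\beta,P_{-\beta})\le\frac12\int_{-\beta}^\beta\sum_y|\partial_\mu P_\mu(y)|\,d\mu\le\beta\sqrt{\mathcal I}. \tag{16}$$

Take $\beta=N^{-1/3-\kappa}$ and $\mathcal I=4N_{\max}$. Success requires $N_{\max}\ge c\beta^{-2}$. The third term of (4) then gives $w^k(k\log w)^2\ge cN^{3\kappa}$. □

### A.9 Proof of Theorem 3

*Proof.* Put

$$\beta=\min\Big\{\frac{LD}\sigma,\ \frac1{4\sqrt{TN_{\max}}}\Big\},\qquad\lambda=\frac{\sigma\beta}D\le L.$$

Draw $v$ uniformly from $\{\pm1\}^d$. Let $\zeta\in\{\pm1\}^d$ have independent coordinates with means $\beta v_l$, and set

$$f(\theta;\zeta)=\tfrac\lambda2\|\theta\|^2-\sigma\langle\zeta,\theta\rangle.$$

Assumptions 1–2 hold, and $f(\theta)-f_*=\frac\lambda2\|\theta-Dv\|^2$.

Fix a coordinate $l$. Condition on the optimizer's seed and on all data in the other coordinates. Everything the optimizer does is then determined by the final states observed in coordinate $l$. Given the earlier steps, the final states of one step are the output of an adaptive accumulator on $N$ fresh signs.

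Regard the mean of these signs as a parameter $\mu\in[-\beta,\beta]$. By Theorem 1 and the chain rule for Fisher information, the whole record has information at most $4TN_{\max}$. By (16), its laws under $v_l=\pm1$ have total variation distance at most $1/2$.

It follows that $\Pr(\hat\theta_lv_l\le0)\ge1/4$. Coordinate $l$ therefore contributes at least $\lambda D^2/8=\sigma\beta D/8$ to the expected error. This proves (6) on average over $v$, and hence for some $v$. □

### A.10 Proof of Lemma 6

*Proof.* Use Lemma 5 with $M_0=4R_0$ and $O(\log R_0)$ states.

Suppose we know that $|S|\le R$, where $1\le R\le R_0$. Run Algorithm 1 with $a=\lfloor M/(4R)\rfloor\ge M/(8R)$. Since $|aS/M+e|<1/2$, the representative of $\varphi$ in $[-\frac12,\frac12)$ equals $aS/M+e$. Thus $\tilde S=M\varphi/a$ is unbiased, and $|\tilde S-S|\le R/8$.

Process the scales $R=R_0,R_0/2,\dots,1$ in order, computing $\tilde S$ at each.

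- If $|\tilde S|\le3R/8$, then $|S|\le R/2$. Continue to the next scale.
- Otherwise $|S|>R/4$. Compute a new $\tilde S$ with fresh rounding randomness. Round it without bias to $\pm2R$, and keep this value as the output.

In the second case, the output is conditionally unbiased and has magnitude $2R\le8|S|$. If the first case occurs at every scale, then $|S|\le1/2$. Then $S=0$, and we output 0.

The schedule reserves two runs of Algorithm 1 for each scale, which makes $O(\log^2R_0)$ passes. The pass index identifies the current scale and run. Besides the values of $\varphi$, we need one state for waiting through an unused second run and $O(\log R_0)$ states for finished outputs. The accumulator is in only one of these situations at a time, so the state counts add. □

### A.11 Proof of Theorem 4

*Proof.* Let $R_0$ be the least power of two that is at least $NG$, and let $\hat g=\gamma\hat S_t/N$. Condition on $\theta_t$ and write $\Delta_t=f(\theta_t)-f_*$.

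Lemma 6 gives $\mathbb E\hat g=\nabla f(\theta_t)$. Smoothness gives $\|\nabla f(\theta_t)\|^2\le2L\Delta_t$, so

$$\mathbb E\|\hat g\|^2\le64\big(2L\Delta_t+d\sigma^2/N\big).$$

Clipping does not increase the distance to $\theta_*$. Stochastic rounding adds at most $d\delta^2/4$ to its expected square. By convexity and $\alpha=1/(128L)$,

$$\begin{aligned}\mathbb E\|\theta_{t+1}-\theta_*\|^2-\|\theta_t-\theta_*\|^2&\le-2\alpha\Delta_t+\alpha^2\mathbb E\|\hat g\|^2+d\delta^2/4\\&\le-\alpha\Delta_t+64\alpha^2d\sigma^2/N+d\delta^2/4.\end{aligned} \tag{17}$$

Sum over $t<T$, use $\|\theta_0-\theta_*\|^2\le dD^2$, and divide by $\alpha dT$. This gives (8).

For the variant, draw one uniform residue modulo $w$ at each step. It is shared by all coordinates and is independent of the batch. Accumulate and update only those coordinates whose current grid index has this residue.

At most $\lceil K/w\rceil$ grid values then need an accumulator. Each coordinate therefore uses at most $K+w\lceil K/w\rceil\le2K+w$ states. Its weight can be read at any time from its state and the shared residue.

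Given $\theta_t$, each coordinate is updated with probability exactly $1/w$. Squared distance is a sum over coordinates, so its expected change is $1/w$ times that of method (7). Summing (17) with this factor gives (8) with $T/w$ in place of $T$. □
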